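# Limits for Spreading Long Rumors in Stochastic Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boczkowski, Feinerman, Korman and Natale showed that $s$ sources need $\Omega(n/s^2)$ rounds to spread one bit among $n$ agents in the noisy $\mathcal{PULL}$ model. We ask what further bits cost. Throughout, the alphabet and the noise level are fixed, rounds are synchronous, and an observation does not reveal who was observed.

For $s\le n/2$ and $b\le n^{1/10}$, we prove that the optimal number of rounds for spreading a $b$-bit rumor to all agents, with probability $2/3$, is
$$\Theta\left(\log n+\frac{b\log n}{\log\left(1+\frac{s^2\log n}{n}\right)}\right).$$
In this range, $\sqrt n$ sources pay $\Theta(\log n/\log\log n)$ rounds per bit of a long rumor, although the known argument only excludes less than a constant. The cause is a second obstacle to information flow: no protocol can pipeline the amplification of weak signals.

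Bits held by different agents behave in the opposite way. If every agent knows its own identity and holds one bit, then all agents can learn all $n$ bits in $O(n\log n)$ rounds, with error probability $1/n$. At this error probability a single bit already takes as long, so every non-constant function of the inputs has complexity $\Theta(n\log n)$.

## 1 Introduction

### 1.1 Background and motivation

An informed member of a group often has more than one bit to report, such as the location and quality of a food source. Yet the theory of noisy, well-mixed populations has concentrated on a single bit. For that case, Boczkowski, Feinerman, Korman and Natale [1] proved that $s$ sources need $\Omega(n/s^2)$ rounds when every facet of communication is noisy. Protocols that match this bound up to a logarithmic factor followed [2, 3]. In these protocols the agents first listen until they acquire a slight bias, and then amplify the bias by repeated majority votes.

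The bound of [1] concerns listening, and it becomes void at $s=\sqrt n$. Amplification then still takes about $\log n$ rounds. It is natural to expect that this is only a delay. The sources could inject a second bit while the first is being amplified, and after a warm-up the population would deliver bits at a constant rate. Noiseless gossip with coded packets can be pipelined in this way [8]. We ask whether a noisy population can do the same, and more generally at what rate it can carry information.

A related question is suggested in [1]. The authors mention the tasks of learning the input bits of all agents and of computing their parity. They regard these as apparently harder than rumor spreading, and leave the relation between them unresolved. We determine this relation in their model.

### 1.2 The problem

We describe the problem informally here and formally in Section 2. In each round, each of $n$ agents displays a bit and observes the bit of a uniformly random agent. Each observation is flipped independently with a fixed probability $\delta\in(0,1/2)$. There are $s$ sources, which know a *rumor* of $b$ bits. The goal is that, with probability at least $2/3$, all agents output the rumor.

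An observation consists of the noisy message alone. The list of assumptions in [1] also lets an agent see whom it observed, but the proof there treats an observation as a letter of the alphabet. We use the latter model, as does [3], and claim nothing about the former.

### 1.3 Our contributions

Asymptotic notation hides constants that depend only on the noise, and $n$ is assumed large. Put
$$\Lambda=\frac{s^2\ln n}{n}.$$

#### 1.3.1 Theoretical results

**Theorem 1.1.** *Let $1\le s\le n/2$ and $b\ge1$, and put $\tau=\ln n+b\ln n/\ln(1+\Lambda)$. A $b$-bit rumor can be spread in $O(\tau)$ rounds. Every protocol needs $\Omega(\tau)$ rounds, provided that $b\le n^{1/10}$, or $s^2\le n/\ln n$, or $s\ge n^{0.51}$.*

For $\ln n\le b\le n^{1/10}$, this gives the following prices.

| Number of sources | Rounds per bit |
|---|---|
| $s\le\sqrt{n/\ln n}$ | $\Theta(n/s^2)$ |
| $s=\Theta(\sqrt n\,(\ln n)^{\alpha})$, with $\alpha>-1/2$ fixed | $\Theta(\log n/\log\log n)$ |
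| $s\ge n^{1/2+\varepsilon}$, with $\varepsilon>0$ fixed | $\Theta(1)$ |

The argument of [1] extends to a lower bound of $\Omega(1+n/s^2)$ rounds per bit. Running the protocol of [3] once per bit costs $O((1+n/s^2)\log n)$ rounds per bit. In the middle row neither bound is tight.

The middle row contains the margin $\sqrt{n\log n}$ at which noisy majority consensus is known to take $O(\log n)$ rounds [2]. Hence batching can speed up consensus by at most a factor $O(\log\log n)$, in the following range.

**Corollary 1.2.** *Fix $\alpha>0$ and let $b\le n^{1/10}$. Suppose each agent holds $b$ bits, and in each of the $b$ positions the majority has margin at least $\alpha\sqrt{n\ln n}$. Making all agents learn all $b$ majorities with probability $2/3$ takes $\Omega_\alpha(b\log n/\log\log n)$ rounds.*

By Theorem 1.1, one source needs $\Omega(n^2)$ rounds to spread $n$ bits. The same bits travel much faster when each starts at a different agent.

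**Theorem 1.3.** *Suppose each agent knows its own identity and holds one input bit. In $O(n\log n)$ rounds all agents can learn all inputs, with error probability at most $1/n$. Making all agents learn any non-constant function of the inputs, with error probability at most $1/n$, takes $\Omega(n\log n)$ rounds.*

The new part of Theorem 1.3 is the protocol. The lower bound is essentially that of [1, 2]. At this error probability, parity and learning all inputs are thus no harder than spreading one rumor.

#### 1.3.2 Why amplification cannot be pipelined

Here is the idea of the lower bound. Let $N_t$ be the number of agents that observe $+1$ in round $t$. Near any trajectory of these counts, the population responds to small perturbations almost linearly. This holds whatever the agents compute.

The response over $T$ rounds is a $T\times T$ matrix $L$. Causality makes $L$ strictly triangular, so $\det(I-L)=1$. Noise makes the rows of $L$ bounded in norm. Together these facts allow only $O(T/\log n)$ singular values of $(I-L)^{-1}$ to be polynomially large. A signal of the sources becomes visible only along those directions. Sampling noise is amplified together with the signal, so each direction carries $O(\log(2+\Lambda))$ bits.

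The matching protocol packs that many bits into one real number and amplifies the number. The population then iterates a chaotic map, which exposes the bits one at a time.

#### 1.3.3 Generalizations

The choice of a binary alphabet is immaterial.

**Corollary 1.4.** *Theorem 1.1, Corollary 1.2 and Theorem 1.3 hold for every fixed finite alphabet and every fixed noise matrix whose entries are positive and whose rows are not all equal.*

Both corollaries are proved in Appendix A. We have not optimized the exponent $1/10$. For $\sqrt{n/\ln n}<s<n^{0.51}$, we do not prove that $\tau$ remains a lower bound for arbitrarily long rumors. Our linearization needs the running time to be a small power of $n$.

### 1.4 Related work

The closest works are [1, 2, 3], all of which concern one bit. Clementi et al. [2] showed that one source needs $\Theta(n\log n)$ rounds to succeed with high probability. D'Archivio et al. [3] treated many sources and larger samples. The scheme of creating a weak bias and boosting it by majorities appears in these papers and, for the $\mathcal{PUSH}$ model, in [4]. Fraigniaud and Natale [5] extended the $\mathcal{PUSH}$ results to several opinions, with an alphabet as large as the set of opinions. Learning all inputs is the classical problem of noisy broadcast networks [6, 7], in which the receivers know who is speaking.

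A population can be viewed as a relay network, and the bound $\Omega(1+n/s^2)$ per bit as a cut-set bound. Cut-set bounds are within a constant factor of the capacity of symmetric two-hop Gaussian diamond networks [9], but are not exact for Gaussian relay networks in general [10]. To our knowledge, the loss of order $\log n/\log\log n$ found here is new.

We borrow several ideas. The identity $\det(I-L)=1$ is a finite-horizon form of Bode's sensitivity integral, and is familiar from Gaussian channels with feedback [11, 12]. Encoding a message in the itinerary of a chaotic orbit is due to Hayes, Grebogi and Ott [13]. The random signatures in Theorem 1.3 are those of code-division multiple access [14].

## 2 Formal description of the models

### 2.1 Initial configuration

In the rumor spreading problem, a set of $s$ agents are sources. They know that they are sources, and they know the rumor $x\in\{0,1\}^b$. The initial states of the other agents do not depend on $x$. In the setting of Theorem 1.3, agent $u\in[n]$ instead knows its identity $u$ and its input $x_u\in\{\pm1\}$. All agents know the parameters of the problem and can count rounds.

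### 2.2 Alphabet and noisy messages

Messages belong to $\{\pm1\}$. In each round, every agent first displays a message. It then observes an agent chosen uniformly among all $n$, and the message it receives is flipped with probability $\delta$. All choices and flips are independent.

Put $\rho=1-2\delta$. If $k$ agents display $+1$, then the $n$ observations of the round are independent, and each equals $+1$ with probability
$$\delta+\rho k/n\in[\delta,1-\delta].\tag{1}$$
Equivalently, if the average displayed message is $A$, each observation has mean $\rho A$.

### 2.3 Liberal assumptions

In the lower bounds, agents have unlimited memory and computational power. They know their own identities and the set of sources. They share a random string $r$, which includes all private coins. The sources may also pool their observations. Once $r$ is fixed, the message of a non-source is a function of its own past observations.

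The protocol of Theorem 1.1 uses neither identities nor shared randomness. The protocol of Theorem 1.3 uses identities but no shared randomness.

### 2.4 Convergence and time complexity

A protocol *spreads the rumor in $T$ rounds* if, for every $x$, with probability at least $2/3$ all agents output $x$ after round $T$. Below, $C$ and $c$ denote positive constants that depend only on $\delta$ and may change from line to line.

## 3 The lower bounds

This section proves the following result. Its main part is (b).

**Theorem 3.1.** *Let $x$ be uniform in $\{0,1\}^b$ and let $s\le n/2$. Suppose that some fixed non-source agent $w$ outputs $x$ after $T$ rounds with probability at least $2/3$.*

*(a) Then $T=\Omega(b(1+n/s^2))$.*

*(b) If $s\le n^{0.51}$ and $b\le n^{1/10}$, then $T=\Omega(b\ln n/\ln(2+\Lambda))$.*

*(c) If, with probability at least $2/3$, all agents output $x$, then $T=\Omega(\ln n)$.*

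This implies the lower bound of Theorem 1.1. If $\Lambda\le1$, then $\ln n/\ln(1+\Lambda)\le 2n/s^2$, and (a) applies. If $s\ge n^{0.51}$, then $\ln n/\ln(1+\Lambda)\le50$, and (a) applies again. Otherwise $\ln(2+\Lambda)\le2\ln(1+\Lambda)$, and (b) applies. Part (c) supplies the term $\ln n$.

We first dispose of (a) and (c). For (b), we reduce the population to a scalar recursion, compare the recursion with a linear Gaussian channel, and bound what that channel can carry.

### 3.1 Bounds that follow from the single-bit argument

The *transcript* consists of $r$ and all observations of all agents. The next lemma is the argument of [1].

**Lemma 3.2.** *Consider two systems in which, given any common past transcript, at most $k$ agents display different messages. The Kullback–Leibler divergence between their $T$-round transcripts is at most $CTk^2/n$.*

*Proof.* By (1), the conditional probabilities of observing $+1$ differ by at most $k/n$ and lie in $[\delta,1-\delta]$. So each of the $nT$ observations contributes at most $(k/n)^2/(\delta(1-\delta))$ to the chain rule. ∎

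Write $d(p\|p')$ for the divergence between Bernoulli laws.

*Proof of Theorem 3.1(a).* Compare the protocol with the system in which the sources always display $-1$. There, $w$ outputs $x$ with probability at most $2^{-b}$. Data processing and Lemma 3.2 give $CTs^2/n\ge d(2/3\,\|\,2^{-b})\ge cb$. Moreover, for fixed $r$ the agent $w$ has at most $2^T$ possible outputs. Hence $2^{T-b}\ge2/3$, and $T\ge0.4\,b$. ∎

*Proof of Theorem 3.1(c).* By (1), we may generate the execution so that each observation is independently forced to be $-1$ with probability $\delta$. Call an agent *deaf* if all its observations are forced. Fix $r$. The output of a deaf non-source does not depend on $x$. So for every $x$ except at most one, at least $n/4$ non-sources would err if they were deaf. If $\delta^T\ge n^{-1/2}$, then one of them is deaf with probability $1-o(1)$. The success probability is then at most $1/2+o(1)$. ∎

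*Proof of the lower bound in Theorem 1.3.* A non-constant function takes different values on two inputs that differ at only one agent. Any other agent must distinguish these inputs from the transcript. Lemma 3.2 gives $CT/n\ge d(1-1/n\,\|\,1/n)\ge c\ln n$. ∎

### 3.2 Reducing to a scalar recursion

We turn to (b). We may assume $T\le n^{1/9}$, since otherwise the claim follows from $b\le n^{1/10}$. Fix $r$. All estimates below are uniform in $r$ and $x$.

Call the sources and $w$ *special*, and call the other $m=n-s-1\ge n/2$ agents *relays*. Let $B_t$ be the vector of observations of the special agents in round $t$. Let $J_t\le 2s$ be the number of special agents that display $+1$. It is a function of $x$ and $B_{<t}$.

Let $p_t$ be the probability (1) in round $t$. We generate the observations of the relays in two stages. In advance, draw independent uniform variables $U_{u,t}\in[0,1]$ for all relays $u$ and rounds $t$. In round $t$, use fresh randomness to draw $N_t\sim\mathrm{Bin}(m,p_t)$. The $N_t$ relays with the smallest values $U_{u,t}$ observe $+1$, and the others observe $-1$. This gives the correct law, because the ranking in round $t$ is uniform and independent of $N_t$ and the past.

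For real $z$, let $[z]$ be the nearest element of $\{0,\dots,m\}$. Given $U$ and $z\in\mathbb R^{t-1}$, let $K_t(z)$ be the number of relays that display $+1$ in round $t$ when $N_i=[z_i]$ for all $i<t$. Then
$$p_t=\delta+\rho\,\bigl(K_t(N_{<t})+J_t\bigr)/n .$$
The whole behavior of the relays is now contained in the functions $K_t$. We show that these are locally linear. Put
$$D=n^{0.52},\qquad \bar D=D\ln n,\qquad \mathcal I=[\delta m/2,\ (1-\delta/2)m].$$

**Lemma 3.3.** *With probability $1-o(1)$ over $U$, the following holds for all $t\le T$. For every $y\in\mathcal I^{t-1}$ there is a vector $L_t(y)$ with $\|L_t(y)\|_2\le C$ such that*
$$\bigl|K_t(z)-K_t(y)-\langle L_t(y),z-y\rangle\bigr|\le n^{0.38}$$
*for all $z\in\mathcal I^{t-1}$ with $\|z-y\|_\infty\le\bar D$.*

*Proof.* Put $\Delta=4\bar D/n$. Consider $d\le T$ of the rounds and a threshold vector $\theta\in[0,1]^d$. Let $V_u(\theta)$ be the vector of indicators $\mathbf 1\{U_{u,i}\le\theta_i\}$ in these rounds. Given functions $f_u:\{0,1\}^d\to\{0,1\}$, put
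$$F(\theta)=\sum_u f_u(V_u(\theta)),\qquad \bar F(\theta)=\mathbb E F(\theta).$$

**Claim 3.4.** *With probability $1-O(n^{-2})$, all $\theta,\theta'$ with $\|\theta-\theta'\|_\infty\le\Delta$ satisfy*
$$\bigl|(F-\bar F)(\theta')-(F-\bar F)(\theta)\bigr|\le Cd\sqrt{\bar D\ln n}.$$

*Proof of Claim 3.4.* First take $\theta,\theta'$ on the grid of mesh $n^{-5}$, at distance at most $2\Delta$. The variables $f_u(V_u(\theta'))-f_u(V_u(\theta))$ are independent and lie in $[-1,1]$. Each is nonzero with probability at most $2d\Delta$. By Bernstein's inequality, except with probability $2n^{-20d}$, their sum is within
$$C\bigl(\sqrt{nd\Delta\cdot d\ln n}+d\ln n\bigr)\le Cd\sqrt{\bar D\ln n}$$
of its mean. There are at most $n^{11d}$ pairs of grid points, so a union bound covers all of them.

With probability $1-O(n^{-2})$, no grid cell contains two values $U_{u,i}$ from the same round. Rounding $\theta$ to the grid then changes $F$ by at most $d$, and it changes $\bar F$ by at most $dn^{-4}$. ∎

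We apply the claim to $2T$ families. For each $t$, one family is given by the indicators $f_{u,t}$ that relay $u$ displays $+1$ in round $t$, as functions of its $t-1$ past observations. Call the resulting sum $F_t$. For each $i$, the other is the count $Q_i(\theta_i)=\#\{u:U_{u,i}\le\theta_i\}$, for which $d=1$ and the mean is $m\theta_i$. Assume that all these bounds hold.

For $z\in\mathcal I^{t-1}$, let $\theta_i(z)$ be the $[z_i]$-th smallest value $U_{u,i}$. Then $K_t(z)=F_t(\theta(z))$ and $Q_i(\theta_i(z))=[z_i]$. By Hoeffding's inequality, we may also assume that every such $\theta_i(z)$ lies in $[\delta/4,1-\delta/4]$.

Let $y,z$ be as in the lemma. By the bound for $Q_i$, every interval of length $\Delta$ contains at least $m\Delta-o(\bar D)>\bar D+1$ of the values $U_{u,i}$. Hence $\|\theta(z)-\theta(y)\|_\infty\le\Delta$. The same bound now gives
$$\bigl|m(\theta_i(z)-\theta_i(y))-(z_i-y_i)\bigr|\le C\sqrt{\bar D\ln n}.\tag{2}$$

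The function $\bar F_t$ is the sum of the multilinear extensions $\bar f_{u,t}$ of the $f_{u,t}$. Bessel's inequality, applied to the normalized coordinates of $V_u(\theta)$, gives
$$\sum_i\theta_i(1-\theta_i)\,\bigl(\partial_i\bar f_{u,t}(\theta)\bigr)^2\le\operatorname{Var}f_{u,t}(V_u(\theta))\le\tfrac14.\tag{3}$$
So the vector $L_t(y):=\nabla\bar F_t(\theta(y))/m$ has norm at most $C$.

The second derivatives of $\bar f_{u,t}$ are at most $2$ in absolute value. The first-order Taylor expansion of $\bar F_t$ at $\theta(y)$ therefore has error at most $mT^2\Delta^2$ at $\theta(z)$. Combining this with Claim 3.4 and (2), the quantity in the lemma is at most
$$CT\sqrt{\bar D\ln n}+mT^2\Delta^2=O(n^{1/9+0.26}\ln n)=o(n^{0.38}).\qquad∎$$

### 3.3 Rumor spreading and adaptive linear channels

The linear model depends on the trajectory around which we expand, and this trajectory is random. We therefore need a channel whose coefficients may depend on its past outputs.

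**Definition 3.5 (Adaptive linear channel).** Fix positive parameters $D,\sigma,S,C_0$. The input $x$ is uniform in $\{0,1\}^b$. At step $t\le T$, the receiver gets a symbol $B_t$ from a finite set and the real number
$$Y_t=a_t+j_t+\sigma_t\xi_t+D\sum_{i\le t}M_{ti}\,\eta_i .$$
The following conditions hold.

- The numbers $a_t$, $\sigma_t$, $M_{ti}$ and the law of $B_t$ are functions of $Y_{<t}$.
- We have $\sigma_t\ge\sigma$, $M_{tt}=1$ and $\sum_iM_{ti}^2\le C_0$.
- The signal $j_t$ is a function of $x$ and $B_{<t}$, and $|j_t|\le S$.
- Given $x$ and the past, $\xi_t,\eta_t,B_t$ are independent, and $\xi_t,\eta_t$ are standard Gaussians.

**Theorem 3.6.** *Let $\lambda>0$ and $0<\mu<1$. Any guess of $x$ from the outputs of an adaptive linear channel is correct with probability at most $2^{-b}e^W$, where*
$$W=\frac T2\left(\frac{C_0\ln(1+\lambda/\sigma^2)}{\ln(1/\mu)}+\frac{\lambda}{D^2\mu}+\frac{S^2}{\lambda}\right).$$

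#### 3.3.1 Proof of Theorem 3.1(b) assuming Theorem 3.6

Fix an array $U$ that satisfies Lemma 3.3, and set $L_t(y)=0$ for $y\notin\mathcal I^{t-1}$. We define two processes $(Z_t,B_t,Y_t)_{t\le T}$. In both,
$$Y_t=Z_t+D\eta_t,$$
where $\eta_t$ is a fresh standard Gaussian. Thus $Y$ is a blurred record of $Z$.

**The real process.** Run the protocol. Let $Z_t$ be $N_t$ plus an independent uniform variable in $(-\frac12,\frac12)$. Then $[Z_t]=N_t$, so $p_t=\delta+\rho(K_t(Z_{<t})+J_t)/n$.

**The linear process.** Put
$$\hat p_t=\delta+\rho K_t(Y_{<t})/n,\qquad \sigma_t^2=m\hat p_t(1-\hat p_t),\qquad \kappa=\rho m/n .$$
Note that $\hat p_t\in[\delta,1-\delta]$. The entries of $B_t$ are independent and equal $+1$ with probability $\hat p_t$. With $J_t$ the same function of $(x,B_{<t})$ as before, and $\xi_t$ a fresh standard Gaussian, let
$$Z_t=m\hat p_t+\kappa J_t+\kappa\bigl\langle L_t(Y_{<t}),\,Z_{<t}-Y_{<t}\bigr\rangle+\sigma_t\xi_t.\tag{4}$$

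**Claim 3.7.** *The two processes are at total variation distance $o(1)$.*

*Proof.* Call a history *good* if $Y_i,Z_i\in\mathcal I$ and $|Y_i-Z_i|\le\bar D$ in all its rounds. By binomial and Gaussian tail bounds, the real process stays good for $T$ rounds with probability $1-o(1)$.

Fix a good history of length $t-1$. We have
$$mp_t=m\hat p_t+\kappa J_t+\kappa\bigl(K_t(Z_{<t})-K_t(Y_{<t})\bigr).$$
By Lemma 3.3, $mp_t$ is within $n^{0.38}$ of the conditional mean of (4). The lemma also gives
$$|p_t-\hat p_t|\le\bigl(C\sqrt T\,\bar D+n^{0.38}+2s\bigr)/n\le n^{-0.42}.$$
We compare the next steps of the two processes through three estimates in total variation.

1. The real $Z_t$ is within $O(n^{-1/3})$ of $\mathcal N(mp_t,\,mp_t(1-p_t))$. Indeed, by Stirling's formula the two densities have ratio $1+O(n^{-1/2}\ln^3n)$ within distance $\sqrt n\ln n$ of the mean, uniformly in $p_t\in[\delta,1-\delta]$. Both have mass $O(1/n)$ elsewhere.
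2. This Gaussian is within $C(n^{0.38}/\sqrt n+|p_t-\hat p_t|)=O(n^{-0.12})$ of the law of (4), since both variances are of order $n$.
3. By Pinsker's inequality, the two laws of $B_t$ are within $C\sqrt{s+1}\,|p_t-\hat p_t|=O(n^{-0.165})$.

In both processes $Z_t$ and $B_t$ are conditionally independent, and $Y_t$ is obtained from $Z_t$ in the same way. A step-by-step coupling thus fails with probability at most $o(1)+O(Tn^{-0.12})=o(1)$. ∎

Substituting $Z_i-Y_i=-D\eta_i$ into (4) shows that the linear process is an adaptive linear channel. Its coefficients are $a_t=m\hat p_t$, $j_t=\kappa J_t$, and $M_{ti}=-\kappa L_t(Y_{<t})_i$ for $i<t$. Its parameters are $\sigma^2=m\delta(1-\delta)$, $S=2s$, and a constant $C_0$.

Apply Theorem 3.6 with $\lambda=s^2\ln n$ and $\mu=n^{-0.01}$. Then
$$\frac{\lambda}{\sigma^2}\le C\Lambda,\qquad \frac{\lambda}{D^2\mu}\le n^{-0.01}\ln n,\qquad \frac{S^2}{\lambda}=\frac4{\ln n}.$$
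Hence $W\le CT\ln(2+\Lambda)/\ln n$.

The output of $w$ is a function of $B$. By Claim 3.7, after averaging over $U$ and $r$,
$$\frac23\le2^{-b}\exp\left(\frac{CT\ln(2+\Lambda)}{\ln n}\right)+o(1).$$
For large $n$, the exponent is therefore at least $b\ln2-0.41\ge b/4$. This proves (b). ∎

### 3.4 Proof of Theorem 3.6

Fix an output $(y,\beta)$. It determines the vector $a$, the numbers $\sigma_t$, the lower triangular matrix $M$, and the product $\pi(y,\beta)$ of the conditional probabilities of the symbols $\beta_t$. Together with $x$, it determines the vector $j$.

Write $\varphi_V$ for the centered Gaussian density with covariance $V$. Given $x$, the joint density of $(\eta,Y,B)$ is
$$\pi(y,\beta)\prod_{t}\varphi_1(\eta_t)\,\varphi_{\sigma_t^2}\bigl(y_t-a_t-j_t-D(M\eta)_t\bigr).$$
For fixed $(y,\beta)$, integrating over $\eta$ is an ordinary Gaussian convolution. So the output has density
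$$q_x(y,\beta)=\pi(y,\beta)\,\varphi_V(y-a-j),\qquad V=\operatorname{diag}(\sigma_t^2)+D^2MM^{\top}.$$

Now replace $j_t$ by $0$ and $\sigma_t^2$ by $\sigma_t^2+\lambda$. The same computation shows that
$$q_*(y,\beta)=\pi(y,\beta)\,\varphi_{V+\lambda I}(y-a)$$
is a probability density. It does not depend on $x$. We will show that $q_x\le e^Wq_*$ everywhere.

Put $v=y-a-j$. For every vector $\zeta$,
$$2\langle\zeta,v+j\rangle-\zeta^\top(V+\lambda I)\zeta=\bigl(2\langle\zeta,v\rangle-\zeta^\top V\zeta\bigr)+\bigl(2\langle\zeta,j\rangle-\lambda\|\zeta\|_2^2\bigr).$$
Maximizing the left side and each bracket over $\zeta$ gives
$$(v+j)^\top(V+\lambda I)^{-1}(v+j)\le v^\top V^{-1}v+\|j\|_2^2/\lambda .$$
Consequently,
$$\ln\frac{q_x}{q_*}\le\frac12\ln\det(I+\lambda V^{-1})+\frac{TS^2}{2\lambda}.\tag{5}$$

Let $\mu_1,\dots,\mu_T$ be the eigenvalues of $MM^\top$. Their product is $1$, because $M$ is triangular with unit diagonal. Their sum is $\sum_{t,i}M_{ti}^2\le C_0T$. Let $k$ be the number of eigenvalues that are at most $\mu$. Using $\ln\mu_i\le\mu_i$ for the others,
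$$0=\sum_i\ln\mu_i\le-k\ln(1/\mu)+C_0T .$$
So $k\le C_0T/\ln(1/\mu)$. Since $V\succeq\sigma^2I+D^2MM^\top$,
$$\ln\det(I+\lambda V^{-1})\le\sum_i\ln\left(1+\frac{\lambda}{\sigma^2+D^2\mu_i}\right)\le k\ln\left(1+\frac\lambda{\sigma^2}\right)+\frac{T\lambda}{D^2\mu}.$$
With (5), this gives $q_x\le e^Wq_*$.

Finally, let $\mathcal D_x$ be the set of outputs on which the guess is $x$. These sets are disjoint, so the success probability is
$$2^{-b}\sum_xq_x(\mathcal D_x)\le2^{-b}e^W\sum_xq_*(\mathcal D_x)\le2^{-b}e^W.\qquad∎$$

## 4 The protocols

### 4.1 An analog amplifier

In a *step* of length $h$, every agent displays its current bit for $h$ rounds. It then replaces the bit by a function of its $h$ observations. Given the current average, the new bits are independent and identically distributed. So the new average is within $n^{-1/2}$ of its conditional mean in $L^2$. By Hoeffding's inequality, it is also within $Cn^{-1/2}$ in the subgaussian norm $\|\cdot\|_{\psi_2}$.

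For odd $h$, let $F_h(z)$ be the mean of the majority of $h$ independent bits of mean $\rho z$. This function is odd, and
$$F_h'(z)=g_h(1-\rho^2z^2)^{(h-1)/2},\qquad g_h=\rho h\binom{h-1}{(h-1)/2}2^{1-h}.$$
Standard estimates of the central binomial coefficient give $\rho\sqrt{h/2}\le g_h\le\rho\sqrt h$. By Bernoulli's inequality,
$$g_h(1-g_h^2z^2)\le F_h'(z)\le g_h .\tag{6}$$
Fix an odd constant $h$ such that $g:=g_h\ge8$.

The *amplifier* has two parameters, an odd integer $R$ and an integer $k$. Each agent $u$ starts with a number $z_u\in[-1,1]$, and $z$ denotes their average.

1. For $R$ rounds, $u$ displays fresh independent bits of mean $z_u$. It then adopts the majority of its $R$ observations. Let $A_0$ be the average of the adopted bits.
2. The agents perform $k$ majority steps of length $h$. Let $A_1,\dots,A_k$ be the successive averages.

Put $G=g_Rg^k$ and $\Phi=F_h^{\circ k}\circ F_R$. We always have $G\ge1$ below.

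**Lemma 4.1.**

*(i) The map $\Phi$ is odd, and $\Phi'(z)\ge2G/3$ for $|z|\le1/(2G)$. The map $F_h^{\circ k}$ is increasing, with derivative at least $2g^k/3$ on $[-1/(2g^k),1/(2g^k)]$.*

*(ii) We have $\|A_k-\Phi(z)\|_{L^2}\le CG/\sqrt{Rn}$. If all $z_u$ are $\pm1$, the same bound holds in $\|\cdot\|_{\psi_2}$.*

*Proof.* (i) By (6) and the chain rule, for $|z|\le1/(2G)$,
$$\Phi'(z)\ge G\prod_{i=0}^k\bigl(1-(g_Rg^iz)^2\bigr)\ge G\bigl(1-\tfrac{64}{63}G^2z^2\bigr)\ge\tfrac23G .$$
The second statement is proved in the same way.

(ii) Put $\varepsilon_0=A_0-F_R(z)$ and $\varepsilon_i=A_i-F_h(A_{i-1})$. Since $F_h$ is $g$-Lipschitz,
$$|A_k-\Phi(z)|\le\sum_{i=0}^kg^{k-i}|\varepsilon_i|.\tag{7}$$
Also $g^k\le CG/\sqrt R$. So it suffices to bound each $\varepsilon_i$ by $Cn^{-1/2}$ in the relevant norm. We have already done this for $i\ge1$, and for $i=0$ when all $z_u$ are $\pm1$.

In general, let $X_1,\dots,X_R$ be the average displays in the first stage. They are independent, with mean $z$ and variance at most $1/n$. Given them, $A_0$ has variance at most $1/n$ and mean $\bar f(\rho X_1,\dots,\rho X_R)$, where $\bar f$ is the multilinear extension of majority. This mean has expectation $F_R(z)$. As in (3), $\|\nabla\bar f\|_2^2\le1/(1-\rho^2)$ on $[-\rho,\rho]^R$. By the Efron–Stein inequality, the mean has variance at most $C/n$. ∎

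### 4.2 Proof of the upper bound in Theorem 1.1

**A chaotic step.** Consider the step of length $h'$ in which an agent adopts $+1$ exactly when the average of its observations has absolute value at least $2\rho/9$. If the current average is $A$, write $H(A)$ for the mean of the new bit. Fix a constant $h'\ge2$ so large that
$$H(\pm1/9)\le-1/3,\qquad H(\pm1/3)\ge1/3 .$$
The polynomial $H$ is $h'$-Lipschitz on $[-1,1]$. It maps each of the intervals $[1/9,1/3]$ and $[-1/3,-1/9]$ onto a set containing both.

Choosing preimages backwards, we can therefore find, for every word $\omega\in\{\pm1\}^\ell$, points $\alpha_1,\dots,\alpha_\ell$ with
$$\alpha_{i+1}=H(\alpha_i),\qquad \omega_i\alpha_i\in[1/9,1/3].$$

**Parameters.** Let $s_0=\min\{s,n^{3/4}\}$, and let $\Gamma_0$ be a large constant. Let $R$ be the least odd integer that is at least $\max\{\ln n,\ \Gamma_0n/s_0^2\}$. Put
$$\Gamma=\frac{Rs_0^2}{n},\qquad \ell=\left\lfloor\frac{\ln\Gamma}{4\ln h'}\right\rfloor .$$
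Then $\Gamma_0\le\Gamma\le n$, and $1\le\ell\le\ln n$ if $\Gamma_0$ is large enough.

Let $k$ be minimal such that $G\ge n/(2s_0)$. For large $n$ we have $g_R\le\sqrt R<n/(2s_0)$. Hence $G\le gn/(2s_0)$ and $k=O(\log n)$.

**Sending a block.** Suppose the sources know a word $\omega\in\{\pm1\}^\ell$. By Lemma 4.1(i), there is a $z$ with $|z|\le1/(2G)\le s/n$ and $\Phi(z)=\alpha_1$. The sources set $z_u=zn/s$, and all other agents set $z_u=0$. The population runs the amplifier and then performs $\ell-1$ chaotic steps.

Let $A'_1=A_k,\ A'_2,\dots,A'_\ell$ be the successive averages. Lemma 4.1(ii) gives $\|A'_1-\alpha_1\|_{L^2}\le C\Gamma^{-1/2}$. Each chaotic step multiplies the error by at most $h'$ and adds a term of $L^2$ norm at most $n^{-1/2}$. Hence
$$\Bigl\|\max_i|A'_i-\alpha_i|\Bigr\|_{L^2}\le(h')^\ell\bigl(C\Gamma^{-1/2}+n^{-1/2}\bigr)\le C\Gamma^{-1/4}.$$
This constant $C$ does not depend on $\Gamma_0$. So for large $\Gamma_0$, with probability at least $1-10^{-4}$ we have $\omega_iA'_i\ge1/18$ for all $i$.

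After each $A'_i$ is reached, the agents display their bits for $h''=\lceil C_1\ln n/\ell\rceil$ extra rounds. Each takes the majority of these extra observations as its guess for $\omega_i$, breaking ties arbitrarily.

Condition on averages $A'_1,\dots,A'_\ell$ that satisfy $\omega_iA'_i\ge1/18$. The guesses of an agent are then independent, and each is wrong with probability at most $e^{-ch''}$. More than $\ell/20$ of them are wrong with probability at most $2^\ell e^{-ch''\ell/20}$, which is at most $n^{-3}$ for large $C_1$.

Call the block *good* if every agent makes at most $\ell/20$ errors. A block is good with probability at least $1-10^{-3}$. It takes $R+kh+\ell(h'+h'')=O(R)$ rounds.

**Sending the rumor.** By the Gilbert–Varshamov bound, there is a binary code with $2^b$ words, length $\ell\lceil6b/\ell\rceil$, and relative distance at least $1/4$. The sources send the codeword of $x$ in $\lceil6b/\ell\rceil$ blocks. By Markov's inequality, with probability at least $0.98$ at most a $1/20$ fraction of the blocks are not good. Every agent then has at most a $1/10$ fraction of wrong symbols, and decodes $x$.

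The total time is $O(R+Rb/\ell)$. If $s_0^2\ln n\ge\Gamma_0n$, then $R=O(\ln n)$ and $\ell=\Omega(\ln(1+\Lambda))$. Otherwise $s_0=s$ and $R=O(n/s^2)=O(\ln n/\ln(1+\Lambda))$. In both cases the time is $O(\tau)$. ∎

### 4.3 Proof of the upper bound in Theorem 1.3

Let $R$ be the least odd integer that is at least $C_2\ln n$, where $C_2$ is a large constant. Choose $k=O(\log n)$ so that $\sqrt n/(16g)<G\le\sqrt n/16$.

A *measurement* runs the amplifier with starting values $z_u\in\{\pm1\}$, after which the agents display their bits for $R$ more rounds. An agent's *reading* $y$ is the average of its last $R$ observations, divided by $\rho$. A measurement takes $O(\log n)$ rounds.

The law of $y$ depends on the starting values only through their average $z$. We extend this law to all $z\in[-1,1]$ by letting the first-stage observations be independent with mean $\rho z$. Write $\Psi(z)=\mathbb Ey$.

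Lemma 4.1(ii) and Hoeffding's inequality give $\|y-\Phi(z)\|_{\psi_2}\le C/\sqrt R$. Centering then gives (see [15, Chapter 2])
$$\mathbb E\,e^{\gamma(y-\Psi(z))}\le e^{C\gamma^2/R}\qquad\text{for all }\gamma\in\mathbb R.\tag{8}$$

We need the reading to be sensitive to a change in a single input.

**Claim 4.2.** *For $|z|\le4/\sqrt n$, we have $\Psi'(z)\ge G/4$.*

*Proof.* Note that $|z|\le1/(4G)$. The variable $A_0$ is an average of $n$ independent bits of mean $a=F_R(z)$, and $|a|\le1/(4g^k)=o(1)$. Differentiating their joint law in $a$ gives
$$\Psi'(z)=F_R'(z)\,\frac{n}{1-a^2}\operatorname{Cov}(y,A_0).$$
As in (7), $\mathbb E[y\mid A_0]$ differs from $F_h^{\circ k}(A_0)$ by at most $\sum_{i\ge1}g^{k-i}n^{-1/2}\le g^k/(7\sqrt n)$. Therefore
$$\operatorname{Cov}(y,A_0)\ge\tfrac12\,\mathbb E\bigl[(F_h^{\circ k}(A_0)-F_h^{\circ k}(\tilde A_0))(A_0-\tilde A_0)\bigr]-\frac{g^k}{7n},$$
where $\tilde A_0$ is an independent copy of $A_0$. The product inside the expectation is nonnegative.

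Since $1/(4g^k)\ge4g_R/\sqrt n$ and $g_R\to\infty$, both copies lie in $[-1/(2g^k),1/(2g^k)]$ with probability $1-o(1)$. On that event, Lemma 4.1(i) bounds the product below by $\frac23g^k(A_0-\tilde A_0)^2$. The complementary event contributes $o(1/n)$ to $\mathbb E(A_0-\tilde A_0)^2$, by Cauchy–Schwarz and $\mathbb E(A_0-\tilde A_0)^4=O(n^{-2})$. Hence
$$n\operatorname{Cov}(y,A_0)\ge\bigl(\tfrac23-\tfrac17-o(1)\bigr)g^k\ge g^k/2 .$$
Finally, $F_R'(z)\ge g_R/2$ by (6). ∎

**Claim 4.3.** *There are vectors $v_1,\dots,v_{1024n}\in\{\pm1\}^n$ with the following property. Put $\Psi_x=(\Psi(\langle v_i,x\rangle/n))_i$. Any $x,x'\in\{\pm1\}^n$ at Hamming distance $d$ satisfy $\|\Psi_x-\Psi_{x'}\|_2^2\ge cd$.*

*Proof.* Fix $x\ne x'$ and draw $v$ uniformly. The quantity $\langle v,x-x'\rangle$ is twice a sum of $d$ independent signs. By the Paley–Zygmund inequality, it has absolute value at least $\sqrt d$ with probability at least $3/16$. By Chebyshev's inequality, each of $|\langle v,x\rangle|$ and $|\langle v,x'\rangle|$ exceeds $4\sqrt n$ with probability at most $1/16$.

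So with probability at least $1/16$, Claim 4.2 shows that the two values of $\Psi$ differ by at least $G\sqrt d/(4n)\ge c\sqrt{d/n}$. Among $1024n$ independent draws, at least $32n$ have this property, except with probability $e^{-2n}$. A union bound over the fewer than $4^n$ pairs completes the proof. ∎

The protocol performs $1024n$ measurements. In the $i$-th, agent $u$ starts with $z_u=v_i(u)\,x_u$. This takes $O(n\log n)$ rounds in total. Each agent outputs the $x'$ for which $\Psi_{x'}$ is closest to its vector $\mathbf y$ of readings.

The readings of an agent in different measurements are independent. Its output can be $x'\ne x$ only if
$$\langle\mathbf y-\Psi_x,\ \Psi_{x'}-\Psi_x\rangle\ge\tfrac12\|\Psi_{x'}-\Psi_x\|_2^2 .$$
By (8) and Claim 4.3, this has probability at most $e^{-cRd}$, where $d$ is the Hamming distance between $x$ and $x'$. The constant $c$ does not depend on $C_2$, so we can choose $C_2$ to make the bound at most $n^{-5d}$. There are at most $n^d$ vectors at distance $d$, and there are $n$ agents. The total error probability is at most $n\sum_{d\ge1}n^{-4d}\le1/n$. ∎

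## A Proofs of the corollaries

### A.1 Proof of Corollary 1.2

Choose $s$ with $n-s$ even and $\alpha\sqrt{n\ln n}\le s\le\alpha\sqrt{n\ln n}+2$. Let $s$ sources use the rumor as their $b$ input bits. Let half of the other agents use the all-zero string, and half the all-one string. Every position then has margin $s$, and the vector of majorities is the rumor. Since $\Lambda=\Theta(\ln^2n)$, Theorem 3.1(b) gives the bound. ∎

### A.2 Proof of Corollary 1.4

Let $P$ be the noise matrix on $q$ letters, so that $P_{a,e}$ is the probability of observing $e$ when $a$ is displayed. We give two exact simulations, each with constant slowdown.

**Upper bounds.** Choose letters $a,a',e$ with $P_{a,e}>P_{a',e}$. Agents display $a$ for $+1$ and $a'$ for $-1$. An observer interprets its observation as $+1$ with probability
$$\tfrac12+\tfrac12\Bigl(\mathbf 1\{\text{it observed }e\}-\tfrac12(P_{a,e}+P_{a',e})\Bigr).$$
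This is the binary model with $\rho=(P_{a,e}-P_{a',e})/2$.

**Lower bounds.** Let $\delta_0>0$ be the least entry of $P$. We simulate one round with noise $P$ in the binary model with $\delta=\delta_0/(2q)$. Let $z$ be the empirical distribution of the letters to be displayed, and let $\nu$ be the uniform distribution on letters.

A *trial* has $q$ binary rounds. In the round of letter $a$, an agent displays $+1$ exactly when its letter is $a$. Each observer picks a uniform letter, and accepts it if it observes $+1$ in that letter's round. Thus it accepts $a$ with probability $(\delta+\rho z_a)/q$. The total acceptance probability is $(q\delta+\rho)/q\ge1/q$, and does not depend on $z$.

Run a constant number $k$ of trials, with $(1-1/q)^k\le\delta_0/2$. Each observer keeps its first accepted letter, or a uniform letter if it accepted none. The kept letter has law $(1-\varepsilon)z+\varepsilon\nu$, where $\varepsilon\le q\delta+(1-1/q)^k\le\delta_0$ does not depend on $z$. The observer then passes this letter through the matrix
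$$P'_{a,e}=\frac{P_{a,e}-\varepsilon\,(\nu P)_e}{1-\varepsilon},$$
which is stochastic because $\varepsilon\le\delta_0$. The result has law $zP$, independently for different observers, as in a round with noise $P$. ∎
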